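\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{No-Regret Learning Against Mixing Policies\\ in Slowly but Perpetually Changing MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a single run of an unknown Markov decision process whose transition probabilities may change by a fixed amount $\eps$ at every step. Methods that track the current model then have regret bounds linear in the length $T$ of the run, while allowing arbitrary changes carries a cost exponential in the horizon. We show that slow change lets an agent avoid both costs when it is compared with a finite class $\Pi$ of possibly time-varying policies that mix in $\tau$ steps. Up to a factor independent of $\alpha$ and $\Pi$, a run of length $\alpha^{-2-O(\kappa)}\log|\Pi|$ suffices to learn the average rewards of all these policies to accuracy $\alpha$, and a run of length $\alpha^{-3-O(\kappa)}\log|\Pi|$ suffices to earn within $\alpha$ of the best one. Here $\kappa$ is explicit and tends to $0$ with $\eps$. If every instantaneous model has diameter at most $D$, and $\eps$ is below a suitable inverse polynomial in $D$, $\tau$ and the numbers of states and actions, the regret is at most $T^{2/3+\eta}$ times a polynomial in these parameters and $\log|\Pi|$, for any prescribed $\eta>0$. Lower bounds with two or four states and periodic policies show that the excess exponent is necessary. For learning, it is of order $\log\log(1/\eps)/\log(1/\eps)$ as $\eps\to0$. For both learning and control, it is of order $\tau\sqrt\eps$, up to logarithmic factors, once $\eps$ is well above $\tau^{-2}\log\tau$. The bounds concern samples and not computation.
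\end{abstract}

\section{Introduction}

An autonomous system on a long mission operates in an environment that it does not know and that does not stay the same. Ornik and Topcu (2021) model this situation by a time-varying Markov decision process (TVMDP). Their agent has a single system run, and knows only that no transition probability changes by more than $\eps$ between consecutive steps. They pose a learning problem and a control problem, and approach both through a maximum likelihood estimate constrained by the bound $\eps$. They also identify a basic obstacle: if the change never stops, no amount of experience determines the current transition probabilities. Guarantees of convergence to optimal behavior are among the questions that they leave open.

There are two natural responses to this obstacle. The first is to track the current model as well as possible, by restarts, windows or constrained estimates. The best regret guarantees obtained in this way are of order $\eps^{1/3}T$ for a run of length $T$ (Ortner et al., 2020; Wei and Luo, 2021). For a fixed $\eps$ they are linear in $T$, so they do not even promise that the agent eventually does as well as one that follows a single well-chosen policy. The second response is to give up on models and compare the policies in a class $\Pi$ directly. Treating each policy as a bandit arm (Arora et al., 2012) costs a power of $|\Pi|$, which is exponential in the number of states already for time-invariant policies. Reweighting recent actions (Hu and Wager, 2023) avoids that cost, but its sample size is exponential in the mixing time $\tau$.

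This paper shows that a bound on the rate of change opens a third route. Although the transition probabilities cannot be learned to arbitrary accuracy, \emph{the average rewards of mixing policies can be learned simultaneously, at a polynomial cost}. For a finite class of policies that mix in $\tau$ steps, the run length needed for accuracy $\alpha$ scales as
\[
\alpha^{-2-O(\kappa)}\log|\Pi| \quad\text{for learning,}\qquad \alpha^{-3-O(\kappa)}\log|\Pi| \quad\text{for control.}
\]
The exponent $\kappa$, defined in \eqref{kappa}, tends to $0$ with $\eps$. In communicating TVMDPs, an inverse-polynomial $\eps$ makes the remaining factor polynomial as well. To our knowledge, the resulting Corollary~\ref{poly} is the first regret bound for unobserved transition probabilities changing at a fixed rate that is both sublinear in $T$ and polynomial in the problem size.

The proof rests on a structural fact. Under slow change, the expected reward of a policy at a given time is almost a linear function of a short, known feature vector of that policy. One randomized experiment thus gives nearly unbiased estimates for all policies at once. Its bias can be made arbitrarily small without shrinking $\eps$, at the price of a slowly growing variance. We also prove that this growth cannot be avoided.

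The closest earlier work on changing transition probabilities falls into four groups:
\begin{itemize}
\item Dynamic regret bounds (Cheung et al., 2020; Ortner et al., 2020; Wei and Luo, 2021) compare the agent with the best behavior at each time. That benchmark is stronger than ours, and a loss of order $\eps^{1/3}T$ against it is unavoidable even for bandits (Krishnamurthy and Gopalan, 2021).
\item Yu and Mannor (2009) and Jin et al.\ (2023) compare with a fixed policy, but pay for the deviation of the dynamics from a fixed model. Under persistent change that term is linear in $T$.
\item Abbasi-Yadkori et al.\ (2013) obtain sublinear regret against a finite class of mixing policies when the transition probabilities are revealed after each step. Radanovic et al.\ (2019) give efficient algorithms when the dynamics are revealed and the rate of change is a negative power of $T$. Both works give evidence of computational hardness for general changes.
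\item With unobserved and arbitrary changes, regret in episodic problems is exponential in the horizon (Tian et al., 2021; Wang et al., 2026). Schlisselberg et al.\ (2026) restrict the steps of an episode at which changes occur. We allow changes at every step and restrict their size.
\end{itemize}

The structure of the paper and its main results are as follows:
\begin{itemize}
\item Section~\ref{sec:problem} states the learning and control problems.
\item Section~\ref{sec:probe} constructs the randomized experiment, which we call a probe.
\item Section~\ref{sec:design} turns probes into policies.
\begin{itemize}
\item Theorem~\ref{learn} and Theorem~\ref{control} solve the two problems for every $\eps\le1/3$.
\item Corollary~\ref{poly} gives the polynomial regret bound for slowly changing communicating TVMDPs.
\end{itemize}
\item Section~\ref{sec:lower} gives lower bounds, using classes of periodic policies.
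\begin{itemize}
\item Theorem~\ref{lowlearn} determines the excess exponent of learning under slow change, for two states, up to an absolute constant.
\item Theorem~\ref{lowcontrol} shows that regret $T^{2/3}$ is out of reach for every $\eps>0$.
\item Theorem~\ref{lowfast} shows that exponential complexity sets in at $\eps\approx\tau^{-2}$, up to logarithmic factors.
\end{itemize}
\item Appendix~\ref{appx} contains the proofs that are not given in the text.
\end{itemize}

\noindent\textit{Notation.} Logarithms are natural unless a base is shown, and $u=\log(1/\eps)$ throughout. A \emph{kernel} is an array in $\RR^{S\times A\times S}$ whose rows $(s,a,\cdot)$ are probability distributions. For any array of this shape, $\|X\|=\max_{s,a}\sum_{s'}|X(s,a,s')|$. Symbols $c_0$, $C$ and $C'$ denote sufficiently large absolute constants.

\section{Problem Statement}
\label{sec:problem}

Consider a TVMDP with a state space $S$ of size $n\ge2$, an action set $A$ of size $m\ge2$, and an initial state $s_0$. Action $a$, taken at state $s$ at time $t\in\NN_0$, yields a reward $R_t(s,a)\in[0,1]$ and leads to $s'$ with probability $P_t(s,a,s')$. The kernels satisfy
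\begin{equation}
\label{rate}
|P_{t+1}(s,a,s')-P_t(s,a,s')|\le\eps\qquad\text{for all } s,a,s',t,
\end{equation}
where $\eps\in(0,1/3]$ is known. Kernels and rewards are fixed before the run. The agent observes only its own states and rewards, and is never reset. Our upper bounds allow the rewards to be unknown and to change arbitrarily. Our lower bounds use known rewards.

A \emph{Markov policy} is a sequence $\pi=(\pi_0,\pi_1,\ldots)$ of maps $\pi_t:S\to A$. It is \emph{open-loop} if each $\pi_t$ is constant. Let $v_t(\pi)$ be the expected reward at time $t$ when $\pi$ is followed from time $0$, and let
\[
J_T(\pi)=\frac1T\sum_{t=0}^{T-1}v_t(\pi).
\]
For $\tau\in\NN$, we call $\pi$ \emph{$\tau$-mixing} if, for every $t$, the laws of $s_{t+\tau}$ under $\pi$ given any two values of $s_t$ are within total variation distance $1/2$. Conditions of this kind are standard in online MDPs (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2013). Contraction coefficients are submultiplicative, so a $\tau$-mixing policy satisfies
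\begin{equation}
\label{mix}
\big|\E^\pi[R_{t+i}(s_{t+i},a_{t+i})\mid s_t=s]-v_{t+i}(\pi)\big|\le2^{-\lfloor i/\tau\rfloor}
\end{equation}
for all $s$, $t$ and $i\ge0$. The right-hand sides sum to $2\tau$.

The agent is given $\tau$, $T$, and a finite class $\Pi$ of $\tau$-mixing Markov policies. Its own actions may be randomized and may depend on the entire history. We consider the following versions of the two problems of Ornik and Topcu (2021).

\begin{problem}[Learning of policy values]
\label{p1}
After one run of length $T$, estimate $J_T(\pi)$ to accuracy $\alpha$ for all $\pi\in\Pi$.
\end{problem}

\begin{problem}[No-regret control]
\label{p2}
Act so that the regret
\[
\Reg_T=T\max_{\pi\in\Pi}J_T(\pi)-\E\sum_{t=0}^{T-1}R_t(s_t,a_t)
\]
is at most $\alpha T$.
\end{problem}

Our bounds depend on $\Pi$ only through $\log|\Pi|$. This quantity is $n\log m$ for all time-invariant policies, and $kn\log m$ for all policies of period $k$. If $\Pi$ contains a policy that is optimal for the TVMDP, Problem~\ref{p2} compares the agent with one that knows all past and future transition probabilities.

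The difficulty of both problems is described by
\begin{equation}
\label{kappa}
\kappa=\min_{0<p\le1/2}\big(p+\Gamma\eps^p\big),\qquad\text{where } \Gamma=n^5m^2\tau\log(1/\eps).
\end{equation}
Taking $p=1/2$ and $p=2\log\Gamma/u$ gives, respectively,
\begin{equation}
\label{kup}
\kappa\le\frac12+\Gamma\sqrt\eps\quad\text{always},\qquad \kappa\le\frac{3\log\Gamma}{\log(1/\eps)}\quad\text{if }\Gamma\le\eps^{-1/4}.
\end{equation}
On the other hand, $\Gamma\eps^p\ge1$ whenever $p\le\log\Gamma/u$. Hence
\begin{equation}
\label{klow}
\kappa\ge\min\{1,\log\Gamma/u\}\ge1/u.
\end{equation}

The exponents in our upper bounds need no further assumptions. To make the factor in front of them polynomial, we use the following condition where indicated. The \emph{diameter} of a kernel is the maximum, over ordered pairs of distinct states, of the least expected travel time between them in the time-invariant MDP with that kernel.

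\begin{assumption}
\label{slow}
Every $P_t$ has diameter at most $D$, and $\eps\le(nm\tau D)^{-c_0}$.
\end{assumption}

\section{Estimation Without Identifying the Model}
\label{sec:probe}

The aim of this section is to estimate $v_t(\pi)$ for all policies from one short experiment. By \eqref{mix}, only the last $L\approx\tau\log(1/\alpha)$ steps before time $t$ matter. We relabel those times as $0,\ldots,L$ and fix the state $s$ at time $0$. For a \emph{segment} $\pi=(\pi_0,\ldots,\pi_L)$, let $V(\pi)$ be the expected reward at time $L$.

We first show that $V$ has a low approximate dimension whenever the kernels are small perturbations of a simple sequence. Fix $p\in(0,1/2]$, sets $I_1,\ldots,I_N\subseteq\{0,\ldots,L-1\}$, and weights $w_j>0$ with $n^2m\,w_j^p\le1/2$. Call the kernels \emph{admissible} if
\begin{equation}
\label{decomp}
P_i=Q_i+\sum_{j:\,i\in I_j}X_j\quad(0\le i<L),\qquad |I_j|\,\|X_j\|\le w_j,
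\end{equation}
for some arrays $X_j$ and kernels $Q_i$. We use this notion in two cases:
\begin{itemize}
\item[(a)] The $Q_i$ are given. We then set $Z_0=1$.
\item[(b)] The $Q_i$ are unknown, but constant on each interval $[qW,(q+1)W)$, $q\in\NN_0$, for a given $W\in\NN$. We then set $Z_0=(W+1)^{n^2m\lceil L/W\rceil}$.
\end{itemize}
In both cases, let
\[
Z=\exp\Big(2n^2m\sum_jw_j^p\Big),\qquad G=nm\,Z_0Z.
\]

\begin{lemma}
\label{rank}
For each $\beta\in(0,1]$ there is a map $\phi$ from segments to a Euclidean space of dimension at most $G\beta^{-p}$ with the following property. For all admissible kernels and all rewards, there is a vector $\theta$ such that $|V(\pi)-\phi(\pi)^\top\theta|\le G\beta^{1-p}$ for every segment $\pi$.
\end{lemma}

We give the proof here because it shows how the features are computed. Its truncation rule is borrowed from polynomial approximation in many variables (Cohen et al., 2011). Low-order expansions of policy values have also been used to reduce bias in experiments on Markovian systems (Farias et al., 2022).

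\begin{proof}
Write $X^{\pi_i}$ for the matrix with entries $X(s',\pi_i(s'),s'')$. Then $V(\pi)$ is entry $s$ of the vector $P_0^{\pi_0}\cdots P_{L-1}^{\pi_{L-1}}r$, where $r(s')=R_L(s',\pi_L(s'))$. Substitute \eqref{decomp} and multiply out. For $\nu\in\NN_0^N$, let $V_\nu$ be the sum of the terms in which each $X_j$ occurs $\nu_j$ times. There are at most $\prod_j|I_j|^{\nu_j}$ such terms. Stochastic matrices do not increase the maximum norm, so each term has absolute value at most $\prod_j\|X_j\|^{\nu_j}$. Thus $|V_\nu|\le w^\nu:=\prod_jw_j^{\nu_j}$.

Write $|\nu|=\sum_j\nu_j$. Since $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$,
\begin{equation}
\label{gen}
\sum_\nu(n^2m)^{|\nu|}(w^\nu)^p=\prod_j\big(1-n^2m\,w_j^p\big)^{-1}\le Z.
\end{equation}
Discard every $V_\nu$ with $w^\nu<\beta$. By \eqref{gen}, the error is at most $Z\beta^{1-p}$, and the remaining indices satisfy $\sum(n^2m)^{|\nu|}\le Z\beta^{-p}$.

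Each $V_\nu$ is a polynomial in the unknown quantities. It is linear in the $nm$ entries of $R_L$, and homogeneous of degree $\nu_j$ in the $n^2m$ entries of $X_j$. In case (b), it also has degree at most $W$ in the entries of each of $\lceil L/W\rceil$ kernels. It thus lies in the span of a fixed list of at most $nm\,Z_0(n^2m)^{|\nu|}$ monomials, with coefficients determined by $\pi$ and the given data. Let $\theta$ list the values of these monomials for all remaining $\nu$, and let $\phi(\pi)$ list their coefficients.
\end{proof}

Known features can be combined with an optimal experimental design, as in the work of Lattimore et al.\ (2020) on misspecified linear bandits.

\begin{lemma}
\label{design}
Let $\alpha\in(0,1/2]$. By following one randomly drawn segment, the agent can produce numbers $Y(\pi)$, one for every segment $\pi$, such that $|Y(\pi)|\le36G^4\alpha^{-4p}$ always, and $|\E Y(\pi)-V(\pi)|\le\alpha/3$ whenever the kernels are admissible.
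\end{lemma}

It remains to obtain \eqref{decomp} from \eqref{rate}. We split the change into dyadic time scales. On an interval of length $2^j$, the kernel moves by order $\eps2^j$ and is used $2^j$ times, so that interval has a weight of order $\eps4^j$. For $p\le1/2$, each scale then contributes order $L\eps^p$ to $\sum_jw_j^p$. This computation is the origin of \eqref{kappa}.

\begin{proposition}
\label{probe}
For every $\alpha\in(0,1/2]$ there are an integer $\ell\ge\tau$, a number $d\ge1$, and a procedure, called a \emph{probe}, with the following properties. The probe controls the system at any $\ell$ consecutive times $t-\ell+1,\ldots,t$, and returns a number $Y(\pi)\in[-d,d]$ for every Markov policy $\pi$. Conditionally on any history preceding the probe,
\[
|\E Y(\pi)-v_t(\pi)|\le\alpha\qquad\text{for every $\tau$-mixing }\pi.
\]
Moreover, $\ell d\le B_0\,\alpha^{-258\kappa}$, where $B_0=\tau\eps^{-13n^2m}$. Under Assumption~\ref{slow}, there is such a probe with $B_0=\eps^{-9/20}$.
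\end{proposition}

The exponential dependence of the first $B_0$ on $n$ and $m$ is the price of not knowing the kernels $Q_i$. Under Assumption~\ref{slow} the probe can avoid it by first computing a rough estimate of the current kernel. The error of that estimate is treated as one more perturbation in \eqref{decomp}, so it does not limit the accuracy $\alpha$.

\section{Control Policy Design}
\label{sec:design}

A single probe is noisy, but its small bias permits averaging over the whole run. Throughout this section, let
\[
B=\tau^2\eps^{-Cn^2m}\ \text{ in general},\qquad B=1/\eps\ \text{ under Assumption~\ref{slow}}.
\]

\subsection{Learning Policy}

For Problem~\ref{p1}, the agent runs disjoint probes at random times and averages their outputs.

\begin{theorem}
\label{learn}
Let $\alpha\in(0,1/2]$ and $\delta\in(0,1)$. Suppose that \eqref{rate} holds, that every policy in $\Pi$ is $\tau$-mixing, and that
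\[
T\ge B\,\alpha^{-2-C\kappa}\log(2|\Pi|/\delta).
\]
There is an agent whose estimates satisfy $\max_{\pi\in\Pi}|\hat J(\pi)-J_T(\pi)|\le\alpha$ with probability at least $1-\delta$. Its actions do not depend on $\Pi$.
\end{theorem}

\subsection{Control Policy}

For Problem~\ref{p2}, the agent divides the run into blocks. In each block it follows a policy drawn by exponential weights, and interrupts that policy once, at a random time, for a probe. This way of scheduling exploration goes back to Awerbuch and Kleinberg (2008).

\begin{theorem}
\label{control}
Let $\alpha\in(0,1/2]$. Suppose that \eqref{rate} holds, that every policy in $\Pi$ is $\tau$-mixing, and that
\[
T\ge B\,\alpha^{-3-C\kappa}\log(2|\Pi|).
\]
There is an agent with $\Reg_T\le\alpha T$.
\end{theorem}

\begin{corollary}
\label{poly}
For every $\eta\in(0,1]$ there is $c=c(\eta)$ such that the following holds. Suppose that every $P_t$ has diameter at most a known $D$, that \eqref{rate} holds with $\eps\le(nm\tau D)^{-c}$, and that every policy in $\Pi$ is $\tau$-mixing. Then, for every $T$, there is an agent with
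\[
\Reg_T\le2\big((nm\tau D)^c\log(2|\Pi|)\big)^{1/3}\,T^{2/3+\eta}.
\]
\end{corollary}

The permitted rate of change in Corollary~\ref{poly} does not depend on $T$. The total variation of the kernels may be linear in $T$, and they need not remain near any fixed model.

\section{Limits of Learning and Planning}
\label{sec:lower}

We now ask whether the excess exponent $\kappa$ is needed. Given a family of TVMDPs and a class $\Pi$, we say that \emph{learning incurs error $\alpha$} if, for every agent that outputs $\hat\pi\in\Pi$ after $T$ steps, some member of the family has
\[
\PP\Big(J_T(\hat\pi)\le\max_{\pi\in\Pi}J_T(\pi)-\alpha\Big)\ge\frac12.
\]
In that case Problem~\ref{p1} cannot be solved to accuracy $\alpha/3$ with probability above $1/2$. We say that \emph{control incurs regret $r$} if every agent has $\Reg_T\ge r$ in some member. All families below satisfy \eqref{rate}. The family and $\Pi$ may depend on $T$, and $\Pi$ always consists of at most $T^2$ periodic open-loop policies. The factor $\log|\Pi|$ in the upper bounds is therefore only logarithmic in $T$.

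\subsection{Slow Change}

Let $\tau\ge2$ and $\lambda=1-1/\tau$. On the state space $\{-1,1\}$, consider the kernel
\[
\bar P(x,a,x')=\frac{1+\lambda xx'}{2},
\]
under which actions have no effect. Let $e_t=x_{t+1}-\lambda x_t$. Under $\bar P$, this variable has conditional mean $0$ and conditional variance $1-\lambda^2$. The next lemma shows that small random perturbations of $\bar P$ can make one transition depend on many earlier actions, \emph{while leaving no trace in any other transition}.

\begin{lemma}
\label{embed}
Let $\eps\le1/(96\tau^2)$ and $t_0\le t$. Let $\Phi$ be a convex combination of functions
\[
\gamma\prod_{j=1}^kf_j(a_{t_j}),\qquad t_0\le t_1<\dots<t_k<t,\quad f_j:A\to[-1,1],\quad|\gamma|\le\eps^{3k+2}\lambda^{t-t_1},
\]
where $k\ge0$ may differ between the functions, and $t_1=t$ if $k=0$. There are random kernels $P_{t_0},\ldots,P_t$, with $|P_i/\bar P-1|\le\eps/4$ entrywise, such that for every sequence of states and actions,
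\[
\E\prod_{i=t_0}^tP_i(x_i,a_i,x_{i+1})=(1+\Phi e_t)\prod_{i=t_0}^t\bar P(x_i,a_i,x_{i+1}).
\]
\end{lemma}

The lemma allows us to hide, in a two-state TVMDP, a bandit problem whose number of arms is a power of $T$.

\begin{theorem}
\label{lowlearn}
Let $m,\tau\ge2$ and $\eps\le(100m\tau)^{-2}$, and set
\[
\kappa_0=\frac{\log\big(m\tau\log(1/\eps)\big)}{\log(1/\eps)}.
\]
For all sufficiently large $T$, there are a family of TVMDPs with two states and $m$ actions, and a class $\Pi$, for which learning incurs error $T^{-1/2+\kappa_0/120}$. The reward is known and time-invariant, every kernel has diameter at most $4\tau$, and every Markov policy is $\tau$-mixing.
\end{theorem}

For $n=2$ and $\eps\le(m\tau)^{-c_0}$, inequality \eqref{kup} gives $\kappa\le9\kappa_0$. Theorems~\ref{learn} and~\ref{lowlearn} thus show that the optimal error is $T^{-1/2+\Theta(\kappa_0)}$, with absolute implied constants. In particular, the iterated logarithm in $\kappa$ is not an artifact of our method.

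For control, we use Lemma~\ref{embed} to hide a bandit problem with switching costs, and apply the lower bound of Dekel et al.\ (2014).

\begin{theorem}
\label{lowcontrol}
Let $m\ge2$ and $\eps\le\min\{1/m,10^{-6}\}$. For all sufficiently large $T$, there are a family of TVMDPs with four states and $m$ actions, and a class $\Pi$ of $70$-mixing policies, for which control incurs regret
\[
T^{\frac23+\frac{\log m}{121\log(1/\eps)}}.
\]
The reward is known and time-invariant, and every kernel has diameter at most $1750$.
\end{theorem}

The optimal regret exponent for these problems therefore tends to $2/3$ as $\eps\to0$, and exceeds $2/3$ for every $\eps>0$.

\subsection{Faster Change}

The first bound in \eqref{kup} suggests that the rate of change shortens the effective horizon from $\tau$ to $\tau\sqrt\eps$. The next theorem shows that this is the right order. Its construction masks a secret action sequence with random parities, a device familiar from lower bounds for Markov games and latent MDPs (Tian et al., 2021; Kwon et al., 2021). Under \eqref{rate}, each symbol of the secret takes about $\eps^{-1/2}$ steps to enter.

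\begin{theorem}
\label{lowfast}
Let $\tau\ge2$ and $b=2\lceil\sqrt{(\log\tau)/\eps}\,\rceil$, and suppose that $\tau\ge60b$. For all sufficiently large $T$, there are a family of TVMDPs with four states and two actions, and a class $\Pi$ of $\tau$-mixing policies, for which learning incurs error $T^{-27b/\tau}$ and control incurs regret $T^{1-27b/\tau}$. The rewards are known and periodic. The kernels are not required to have finite diameter.
\end{theorem}

For four states and two actions, the exponent of $1/\alpha$ in both problems thus stays bounded if $\tau\sqrt\eps\log(1/\eps)$ does, and diverges if $\tau\sqrt{\eps/\log\tau}$ does.

\section{Conclusions}

Perpetual change prevents an agent from identifying its environment. If the change is slow, it does not prevent the agent from learning the values of mixing policies, or from matching the best of them. For communicating TVMDPs, both tasks need only polynomially many steps at a fixed, inverse-polynomial rate of change. The cost of the change appears as an excess exponent, which vanishes only logarithmically as $\eps\to0$ and grows like $\tau\sqrt\eps$ beyond $\eps\approx\tau^{-2}$.

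Several questions remain. Our agents enumerate policy segments and members of $\Pi$, and we make no claim about their running time. The constants are far from optimal, and the lower bounds do not address the dependence of $\kappa$ on $n$. For control with fixed $m$ and small $\eps$, our upper and lower bounds on the excess exponent differ by a factor of order $\log\log(1/\eps)$. Finally, our results concern new agents. They do not establish a guarantee for the uncertainty bonus of Ornik and Topcu (2021).

\appendix
\section{Proofs of Theoretical Results}
\label{appx}

\begin{proof}[Proof of Lemma~\ref{design}]
Apply Lemma~\ref{rank} with $\beta=(\alpha/6)^4G^{-6}$. Work in the span of the features, whose dimension is at most
\[
d=G\beta^{-p}=G^{1+6p}(6/\alpha)^{4p}\le36G^4\alpha^{-4p}.
\]
The theorem of Kiefer and Wolfowitz (1960) states that a finite set spanning a $k$-dimensional space carries a distribution whose second moment matrix $\Sigma$ is invertible and satisfies $\phi^\top\Sigma^{-1}\phi\le k$ on the whole set. Draw a segment $\psi$ from such a distribution, follow it, and set
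\[
Y(\pi)=\phi(\pi)^\top\Sigma^{-1}\phi(\psi)\,R_L(s_L,a_L).
\]
The Cauchy--Schwarz inequality gives $|Y(\pi)|\le d$.

The weight $g=\phi(\pi)^\top\Sigma^{-1}\phi(\psi)$ satisfies $\E[g\,\phi(\psi)]=\phi(\pi)$ and $\E g^2\le d$. Also, $\E Y(\pi)=\E[g\,V(\psi)]$. For admissible kernels, replacing $V$ by its linear approximation gives
\[
|\E Y(\pi)-V(\pi)|\le(1+\sqrt d)\,G\beta^{1-p}\le2G^{3/2}\beta^{1-3p/2}\le2G^{3/2}\beta^{1/4}=\alpha/3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{probe}]
Let $\Lambda=\log(3/\alpha)$ and $L=\tau\lceil\log_2(3/\alpha)\rceil$. Then $L\le3\tau\Lambda$ and $e^\Lambda\le\alpha^{-3}$. Every probe ends by applying Lemma~\ref{design} at times $t-L,\ldots,t$, from the state observed at time $t-L$. By \eqref{mix}, $|V(\pi)-v_t(\pi)|\le\alpha/3$ for $\tau$-mixing $\pi$.

\emph{The general case.} Let $p$ attain the minimum in \eqref{kappa}, and put $\omega=n^3m\eps^p$. Let $W=2^J$, where $J\ge0$ is the least integer with $2^J\omega\ge1/2$. Then $1/W\le2\omega$ and $W\le\eps^{-1/2}$. Consequently $J\le u$ and $\log(W+1)\le2u$.

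Relabel the times as $0,\ldots,L$, and let $P_i^{(j)}=P_{2^j\lfloor i/2^j\rfloor}$. We have
\[
P_i=P_i^{(J)}+\sum_{j=0}^{J-1}\big(P_i^{(j)}-P_i^{(j+1)}\big).
\]
On the interval $[q2^j,(q+1)2^j)$, the $j$-th difference is constant. It vanishes for even $q$. For odd $q$ it has norm at most $n\eps2^j$, by \eqref{rate}. At level $j$ we thus have at most $L/2^j$ perturbations, each of weight $w=n\eps4^j$, and
\[
n^2m\,w^p\le\omega2^j<1/2.
\]
The kernels are therefore admissible in case (b), with $Q_i=P_i^{(J)}$, and $\log Z\le2JL\omega$. Hence
\[
\log G\le\log(nm)+2n^2mu(1+2\omega L)+2uL\omega\le3n^2mu+18\Gamma\eps^p\Lambda.
\]
Lemma~\ref{design} now gives a probe with
\[
d\le36\,\eps^{-12n^2m}e^{72\kappa\Lambda},\qquad \ell=L+1\le4\tau\Lambda\le4\tau u\,e^{\Lambda/u}\le4\tau u\,e^{\kappa\Lambda},
\]
where the last step uses \eqref{klow}. Since $144u\le\eps^{-8}$,
\begin{equation}
\label{ld}
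\ell d\le\tau\eps^{-13n^2m}e^{73\kappa\Lambda}.
\end{equation}
This proves the first claim.

\emph{The case of Assumption~\ref{slow}.} If $\Lambda\ge n^2mu^2$, then $\eps^{-13n^2m}\le e^{13\Lambda/u}\le e^{13\kappa\Lambda}$. In that case \eqref{ld} gives $\ell d\le\tau\alpha^{-258\kappa}$, as required. Suppose from now on that $\Lambda<n^2mu^2$. Then $\Lambda\le\Gamma^2/4$ and $L\le\Gamma^2$. Taking $c_0$ large, we may assume that $\Gamma,D\le\eps^{-1/1000}$ and that $\eps$ is below any given absolute constant.

The probe begins with $r=2\lceil4\Gamma^2\rceil+1$ \emph{rounds}. Let $H=\lceil\eps^{-1/3}\rceil$. In one round, for each pair $(s,a)$ in turn, the agent runs the algorithm UCRL2 for $H$ steps, with the indicator of $(s,a)$ as an artificial reward. It records the empirical distribution of the first $\lceil\eps^{-3/10}\rceil$ transitions from $(s,a)$ in these steps, or an arbitrary distribution if there are fewer. The total length of the probe is
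\[
\ell=rnmH+L+1\le\eps^{-2/5}.
\]
Let $P^\circ$ be the kernel at the first step of the probe. All kernels during the probe are entrywise within $\eps^{3/5}$ of $P^\circ$. Call a round \emph{successful} if all of its estimates are entrywise within $\eps^{1/8}$ of $P^\circ$.

Suppose first that a round is run in the time-invariant MDP with kernel $P^\circ$. By Theorem~2 of Jaksch et al.\ (2010), from any initial state and with probability at least $1-\delta$, UCRL2 collects at least $H$ times the optimal average reward, less $34Dn\sqrt{mH\log(H/\delta)}$. We use $\delta=1/(16nm)$, for which this loss is at most $H/(4D)$. The optimal average of the artificial reward is at least $1/(D+1)\ge1/(2D)$. With probability at least $15/16$, every pair is thus sampled at least $H/(4D)\ge\lceil\eps^{-3/10}\rceil$ times. By Hoeffding's inequality, the probability that enough samples are collected but some estimate is inaccurate is at most $2n^2m\exp(-2\eps^{-1/20})\le1/16$.

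A round in the true system can be coupled with a round under $P^\circ$ so that they differ with probability at most $\ell n\eps^{3/5}\le1/8$. Each round therefore succeeds with probability at least $3/4$, conditionally on the past. By the Azuma--Hoeffding inequality, a majority of the rounds succeed, except with probability $e^{-r/8}\le e^{-\Gamma^2}$.

Let $Q$ be a kernel closest, in the entrywise maximum norm, to the entrywise median of the $r$ estimates. If a majority of the rounds succeed, $Q$ is entrywise within $2\eps^{1/8}$ of $P^\circ$. Every kernel $P_i$ of the final window then satisfies
\[
\|P_i-Q\|\le n(2\eps^{1/8}+\eps^{3/5})\le\eps^{1/10}.
\]
Apply Lemma~\ref{design} in case (a), with $Q_i=Q$, the $L$ singletons as the sets $I_j$, weights $w_j=\eps^{1/10}$, and $p=40\log\Gamma/u\le1/25$. Here $w_j^p=\Gamma^{-4}$, so $Z\le e$ and $G\le\Gamma$. Using \eqref{klow}, we can take
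\[
d=36\Gamma^4\alpha^{-4p}\le36\Gamma^4\alpha^{-160\kappa}.
\]
Failure of the preliminary rounds adds at most $(d+1)e^{-\Gamma^2}$ to the bias. This is at most $\alpha/3$, because $d+1\le72\Gamma^4/\alpha$, $1/\alpha\le e^{\Gamma^2/4}$, and $\Gamma\ge128$. The total bias is thus at most $\alpha$, and $\ell d\le\eps^{-9/20}\alpha^{-160\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{learn}]
Use probes of accuracy $\alpha/12$. Before the run, mark each of the times $0,\ldots,T-1$ independently with probability $1/\ell$. Call $t\ge\ell-1$ \emph{selected} if it is marked and the preceding $\ell-1$ times are not. Each such $t$ is selected with probability
\[
\rho=\ell^{-1}(1-1/\ell)^{\ell-1}\ge1/(e\ell).
\]
Selected times are at least $\ell$ apart, and there are at most $T/\ell$ of them. The agent runs a probe ending at each selected time $t$, obtaining $Y_t$, and acts arbitrarily otherwise. Define
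\[
\hat J(\pi)=\frac1{\rho T}\sum_{t\text{ selected}}Y_t(\pi),\qquad J'(\pi)=\frac1{\rho T}\sum_{t\text{ selected}}v_t(\pi).
\]

Given the marks, $\hat J(\pi)-J'(\pi)$ is the sum of a bias term of size at most $e\alpha/12\le\alpha/4$ and a martingale. The martingale has at most $T$ increments, each of size at most $6\ell d/T$.

Next, $|\E J'(\pi)-J_T(\pi)|\le\ell/T$. Changing one mark affects only whether that time and the next marked time are selected. It thus changes $J'(\pi)$ by at most $6\ell/T$.

Apply Azuma's inequality to the martingale and McDiarmid's inequality to $J'(\pi)$, each with deviation $\alpha/4$, and take a union bound over $\Pi$. The claim follows when
\[
T\ge C'(\ell d)^2\alpha^{-2}\log(2|\Pi|/\delta),
\]
which also ensures $\ell/T\le\alpha/4$. Since $12/\alpha\le\alpha^{-5}$, Proposition~\ref{probe} gives $(\ell d)^2\le B_0^2\alpha^{-2580\kappa}$. Finally, $C'B_0^2\le B$ in both cases if $C$ and $c_0$ are large enough.
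\end{proof}

\begin{proof}[Proof of Theorem~\ref{control}]
Use probes of accuracy $\alpha'=\alpha/20$. Divide the run into $K=\lfloor T/N\rfloor$ blocks of length $N=\lceil\ell/\alpha'\rceil$, and act arbitrarily in the remaining steps. In block $k$, run one probe whose last time is uniform among the last $N-\ell+1$ times of the block. Denote its output by $Y_k$. During the rest of the block, follow a policy drawn from a distribution $q_k$ on $\Pi$.

Let $q_k$ be given by exponential weights applied to $Y_1,\ldots,Y_{k-1}$. For gains in $[-d,d]$, the standard bound (Cesa-Bianchi and Lugosi, 2006, Theorem~2.2) is
\begin{equation}
\label{hedge}
\sum_{k=1}^K\big(Y_k(\pi)-\langle q_k,Y_k\rangle\big)\le d\sqrt{2K\log|\Pi|}\qquad\text{for all }\pi\in\Pi.
\end{equation}

Let $\bar v_k(\pi)$ be the average of $v_t(\pi)$ over block $k$, and condition on the history before that block. For every $\pi\in\Pi$, the mean of $Y_k(\pi)$ is within $\alpha'+\ell/N\le2\alpha'$ of $\bar v_k(\pi)$. Applying \eqref{mix} at the start of the block and again after the probe, the expected reward in the block is at least
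\[
N\langle q_k,\bar v_k\rangle-\ell-4\tau\ge N\big(\langle q_k,\bar v_k\rangle-5\alpha'\big).
\]
Taking expectations in \eqref{hedge}, we obtain
\[
\frac{\Reg_T}{T}\le9\alpha'+d\sqrt{\frac{2N\log|\Pi|}{T}}+\frac NT.
\]
This is at most $\alpha$ when $T\ge C'\ell d^2\alpha^{-3}\log(2|\Pi|)$. We conclude as in the previous proof, using $20/\alpha\le\alpha^{-6}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{poly}]
Let $\nu=nm\tau D\ge4$. Condition \eqref{rate} remains true when $\eps$ is increased, so we may take $\eps=\nu^{-c}$. Then $\Gamma\le c\nu^6$. For large $c$, Assumption~\ref{slow} holds and \eqref{kup} gives $\kappa\le3(6+\log c)/c$. Choose $c$ so that $C\kappa\le\eta$, and let
\[
\alpha=\big(\nu^c\log(2|\Pi|)/T\big)^{1/(3+\eta)}.
\]
If $\alpha\le1/2$, Theorem~\ref{control} gives $\Reg_T\le\alpha T$. Otherwise $\Reg_T\le T\le2\alpha T$. The claim follows because $\nu^c\log(2|\Pi|)\ge1$ and $1-1/(3+\eta)\le2/3+\eta$.
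\end{proof}

\begin{proof}[Proof of Lemma~\ref{embed}]
Put $\vartheta=\eps/4$. A \emph{score at time $i$} is a function $\xi_i(x_i,a_i,x_{i+1})$ with values in $[-1,1]$ and conditional mean zero under $\bar P$. For example, $f(x_i,a_i)e_i/2$ is a score whenever $|f|\le1$. Let $\cK_i$ be the convex hull of the functions
\[
\prod_{l\in I}\vartheta\xi_l,\qquad\emptyset\ne I\subseteq\{i,\ldots,t\},
\]
where $\xi_l$ is a score at time $l$. These sets are symmetric, and they grow as $i$ decreases.

It suffices to show that $\Phi e_t\in\cK_{t_0}$. Indeed, for a single product, draw signs $(\sigma_l)_{l\in I}$ uniformly subject to $\prod_l\sigma_l=1$. Set $P_l=(1+\vartheta\sigma_l\xi_l)\bar P$ for $l\in I$, and $P_l=\bar P$ otherwise. These arrays are kernels. Every nonempty proper subproduct of the signs has mean zero, so
\[
\E\prod_{l\in I}(1+\vartheta\sigma_l\xi_l)=1+\prod_{l\in I}\vartheta\xi_l.
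\]
Convex combinations are realized by mixing these distributions.

Say that a function $F$ has \emph{cost $M$ at time $i$} if both $F$ and $x_iF$ belong to $M\cK_i$. We use three facts.

\begin{itemize}
\item[(i)] The function $e_t$ has cost $2/\vartheta$ at time $t$.

\item[(ii)] If $F$ has cost $M$ at time $j$, then it has cost $3\tau\lambda^{-(j-i)}M/\vartheta$ at any time $i\le j$. To see this, write
\[
x_iF=\lambda^{-(j-i)}\Big(x_jF-\sum_{l=i}^{j-1}\lambda^{j-1-l}e_lF\Big).
\]
Each $e_lF$ belongs to $(2M/\vartheta)\cK_i$, the powers of $\lambda$ in the sum add up to at most $\tau$, and $1+2\tau/\vartheta\le3\tau/\vartheta$.

\item[(iii)] If $F$ has cost $M$ at time $i+1$ and $|f|\le1$, then $f(a_i)F$ has cost $2\tau M/\vartheta$ at time $i$. To see this, note that $e_i(x_{i+1}+\lambda x_i)=1-\lambda^2$. For $h=f(a_i)$ or $h=x_if(a_i)$, we thus have
\[
hF=\frac{(he_i)(x_{i+1}F)+\lambda(hx_ie_i)F}{1-\lambda^2}\in\frac{2(1+\lambda)M}{\vartheta(1-\lambda^2)}\cK_i=\frac{2\tau M}{\vartheta}\cK_i.
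\]
\end{itemize}

Start from (i). For $j=k,\ldots,1$, use (ii) to pass to time $t_j+1$, and then (iii) to insert $f_j(a_{t_j})$. It follows that $e_t\prod_jf_j(a_{t_j})$ has cost
\[
\frac8\eps\Big(\frac{96\tau^2}{\eps^2}\Big)^k\lambda^{-(t-t_1)}\le\eps^{-3k-2}\lambda^{-(t-t_1)}
\]
at time $t_1$. The bound on $\gamma$ and the convexity of $\cK_{t_0}$ finish the proof.
\end{proof}

The next two proofs apply Lemma~\ref{embed} independently on disjoint time intervals inside $[0,T)$, with functions $\Phi_w$ and final times $t_w$, and use $\bar P$ at all other times. We record the properties of this construction.

In every realization, transition probabilities change by at most $\eps/2$ per step. The state flips with probability at least $1/(4\tau)$, so the diameter is at most $4\tau$. The one-step contraction coefficient of any Markov policy is at most $\lambda+\eps/2\le1-3/(4\tau)$. As $e^{-3/4}<1/2$, every Markov policy is $\tau$-mixing.

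After averaging over the kernels, the trajectory of any agent has density $\prod_w(1+\Phi_we_{t_w})$ with respect to its law under $\bar P$. Thus $\E e_{t_w}=(1-\lambda^2)\E\Phi_w$, and $\E e_t=0$ at all other times. Since $\sum_{t<T}x_t=\tau(\sum_{t<T}e_t+x_0-x_T)$, we obtain
\begin{equation}
\label{total}
\Big|\,\E\sum_{t<T}\frac{1+x_t}{2}-\frac T2-\frac{1+\lambda}{2}\sum_w\E\Phi_w\Big|\le\tau.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lowlearn}]
The reward is $(1+x)/2$. Let $g$ be the largest power of two not exceeding $\tau u$. Form $\lfloor m/2\rfloor$ disjoint pairs of actions. For a pair $o$, let $\psi_o$ equal $1$ and $-1$ on its two actions, and $0$ on all others. For a row $h$ of a $g\times g$ Hadamard matrix, define
\[
f_{h,o}(a_1,\ldots,a_g)=\frac1g\sum_{i=1}^gh_i\psi_o(a_i).
\]
By Parseval's identity, $\sum_{h,o}f_{h,o}^2\le1$. For each $(h,o)$ there is an action string on which $f_{h,o}=1$, and on this string all the other functions vanish. The number of these functions lies between $m\tau u/6$ and $m\tau u$. Since $36\le m\tau u\le1/\eps$, it lies between $(m\tau u)^{1/2}$ and $1/\eps$.

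Let $k=\lfloor\log T/(28u)\rfloor$. Divide the run into $M=\lfloor T/L\rfloor$ windows of length $L=kg+1$, each consisting of $k$ blocks of $g$ steps and one final step. For $z=((h_1,o_1),\ldots,(h_k,o_k))$, let $F_z$ be the product over $j$ of $f_{h_j,o_j}$ evaluated on block $j$. Then $\sum_zF_z^2\le1$, and the number $K$ of values of $z$ satisfies
\[
(m\tau u)^{-1/2}\,T^{\kappa_0/56}\le K\le T^{1/28}.
\]
Let $\pi^z$ repeat in every window an action string with $F_z=1$, and let $\Pi=\{\pi^z\}$.

Put $\gamma=\sqrt{K/T}/10$. As $\lambda^g\ge e^{-2g/\tau}\ge\eps^2$, for large $T$ we have
\[
\gamma\le T^{-1/4}\le\eps^{7k}\le\eps^{3k+2}\lambda^{kg}.
\]
The function $F_z$ is an average of products of $k$ single-action factors. We may therefore apply Lemma~\ref{embed} in every window with $\Phi=\gamma F_z$. Let $\PP_z$ be the resulting averaged law of the trajectory and the agent's output. Let $\PP_0$ be their law under $\bar P$.

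Using $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, and writing $F_{z,w}$ for the value of $F_z$ in window $w$, we get
\[
\frac1K\sum_z\mathrm{KL}(\PP_0\|\PP_z)\le\frac{\gamma^2}K\sum_w\E_0\sum_zF_{z,w}^2\le\frac{\gamma^2M}K\le\frac1{100}.
\]
By Pinsker's and Jensen's inequalities, for uniformly random $z$ the agent outputs $\pi^z$ with probability at most $1/K+1/\sqrt{200}\le1/4$.

It remains to compare the policies in the realized TVMDP. By \eqref{total}, for $z'\ne z$ and large $T$, the mean of $J_T(\pi^z)-J_T(\pi^{z'})$ is at least
\[
\frac{3M\gamma/4-2\tau}T\ge\frac\gamma{2L}.
\]
By mixing, changing the kernels in one window changes $TJ_T(\pi)$ by at most $L+2\tau\le3L$. McDiarmid's inequality shows that all $K$ values are within $\gamma/(8L)$ of their means, except with probability $2K\exp(-K/(C'L^3))$. This probability tends to $0$, because $K$ grows as a power of $T$ and $L=O(\log T)$.

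For large $T$, the agent thus loses at least $\gamma/(4L)\ge T^{-1/2+\kappa_0/120}$ with probability at least $1/2$ over $z$, the kernels and the run. The same holds for some fixed realization of the kernels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowcontrol}]
We use Theorem~2 of Dekel et al.\ (2014), together with the definition of the losses in their Figure~1. For $K\ge2$ and $M\ge\max\{K,6\}$, they construct a random arm $\chi$ among $K$ arms and random losses
\[
c_r(z)=\bar c_r-\Delta_r\mathbf 1\{z=\chi\}\in[0,1],\qquad0\le\Delta_r\le(K/M)^{1/3},\qquad r=1,\ldots,M,
\]
drawn before play, with the following property. Any player who chooses arms $z_r$ and observes only $c_r(z_r)$ has
\begin{equation}
\label{dekel}
\E\Big[\sum_{r=1}^M\big(c_r(z_r)-c_r(\chi)\big)+\sum_{r=2}^M\mathbf 1\{z_r\ne z_{r-1}\}\Big]\ge\frac{K^{1/3}M^{2/3}}{100\log_2M}-1.
\end{equation}
Their statement for deterministic players extends to randomized ones by averaging.

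Let $k=\lfloor\log T/(20u)\rfloor$, $L=k+1$, $M=\lfloor T/L\rfloor$, and $K=m^k\le T^{1/20}$. Divide the run into $M$ rounds of $L$ steps. The first $k$ actions of round $r$ form an arm $z_r\in A^k$. The class $\Pi$ contains, for each arm $z$, a policy $\pi^z$ that plays $z$ in every round. For large $T$, we have $(K/M)^{1/3}\le T^{-3/20}\le\eps^{3k}$.

The state is $(x^0,x^1)\in\{-1,1\}^2$, and the reward is $(2+x^0+x^1)/4$. Each kernel is the product of two kernels, one for each coordinate, of the kind constructed above with $\tau=35$. Set
\[
\gamma=\frac{\eps^8\lambda^{2L}}{3km},\qquad\Phi_r=-\gamma\big(c_r(z_r)+H_r\big),
\]
where $H_r$ is the Hamming distance between $z_{r-1}$ and $z_r$, and $H_1=0$. The function $\Phi_r$ is the average of
\[
-3\gamma\bar c_r,\qquad3\gamma\Delta_r\mathbf 1\{z_r=\chi\},\qquad-3\gamma H_r.
\]
The first is a constant of size at most $\eps^2$. The second is a product of $k$ indicators, with a coefficient of at most $\eps^{3k+2}\lambda^k$. For $r\ge2$, the third is the average of the $km$ functions $-\eps^8\lambda^{2L}\mathbf 1\{a_i=a\}\mathbf 1\{a_{i+L}\ne a\}$, where $a\in A$ and $i$ ranges over the first $k$ times of round $r-1$. Thus $\Phi_r$ satisfies the hypothesis of Lemma~\ref{embed}.

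Given the losses, apply the lemma with $\Phi_r$ to coordinate $r\bmod2$ on rounds $r-1$ and $r$, or on round $1$ alone if $r=1$. Do so independently for all $r$. The intervals assigned to one coordinate are disjoint.

Each factor changes by at most $\eps/2$ per step, so \eqref{rate} holds. Under an open-loop policy the coordinates are independent, and each contracts by a factor of $1/4$ in $70$ steps. Such a policy is therefore $70$-mixing. For a fixed kernel and a fixed action, each coordinate has stationary probabilities of at least $0.45$. It thus takes any prescribed value after $70$ steps with probability at least $1/5$, and the diameter is at most $25\cdot70=1750$.

Given the losses, the averaged law of the trajectory is as follows. Both coordinates evolve according to $\bar P$, except that the last transition of coordinate $r\bmod2$ in round $r$ is reweighted by $1+\Phi_re_t$. A bandit player can simulate this law. It simulates the first $k$ steps of round $r$, plays the resulting arm $z_r$, and uses the observed $c_r(z_r)$ to simulate the last step. Hence \eqref{dekel} applies to the arms chosen by any agent.

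Apply \eqref{total} to both coordinates, for the agent and for $\pi^\chi$. Since $H_r\ge\mathbf 1\{z_r\ne z_{r-1}\}$, the regret averaged over the TVMDP is at least
\[
\frac\gamma4\Big(\frac{K^{1/3}M^{2/3}}{100\log_2M}-1\Big)-70.
\]
Finally, $\lambda^2=(34/35)^2\ge m^{-1/6}$, so
\[
\lambda^{2k}K^{1/3}\ge m^{k/6}\ge m^{-1/6}\,T^{\log m/(120u)}.
\]
As $k$ and $L$ are $O(\log T)$, the claim follows for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowfast}]
\emph{Construction.} A state is a pair $(y,x)$ of a layer $y\in\{0,1\}$ and a sign $x\in\{-1,1\}$. Each step has two parts. First, a map $\Psi$ is applied to the state with probability $h$. Then the sign is \emph{refreshed}, that is, replaced by an independent uniform sign, with probability $4/\tau$.

Time is divided into phases of even length, and $\Psi$ is fixed within a phase. At step $i=0,\ldots,b'-1$ of a phase of length $b'$, we set
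\[
h=\min\{1,\ \eps i,\ \eps(b'-i)\}.
\]
Let $k=\lfloor2\log_2T\rfloor$. A window consists of the following parts, in order:
\begin{itemize}
\item A reset phase of length $2\lceil1/\eps\rceil$, in which $\Psi$ sends every state to $(0,1)$. Here $h$ reaches $1$.
\item Phases $j=1,\ldots,k$ of length $b$, called stages. In stage $j$, under action $a$, the map $\Psi$ sends $(y,x)$ to $(j\bmod2,\sigma_{j,a}x)$ if $y\ne j\bmod2$, and fixes it otherwise. We call such a change of layer a \emph{crossing}.
\item One step with $h=0$, at which the reward is $(1+x)/2$.
\end{itemize}
All other rewards are zero, and windows follow one another indefinitely. Their length is $L=O(\log T)$. Condition \eqref{rate} holds, because $h$ changes by at most $\eps$ per step and equals $0$ at the first step of each phase.

For $z\in A^k$, draw the signs $\sigma_{j,a}$ afresh in each window, uniformly subject to $\prod_j\sigma_{j,z_j}=1$. Let $\PP_z$ be the averaged law of the trajectory and the agent's output. Let $\PP_0$ be the corresponding law for unconstrained signs. Let $\pi^z$ play $z_j$ throughout stage $j$, and let $\Pi=\{\pi^z\}$. Then $T^2/2\le|\Pi|\le T^2$.

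\emph{Mixing.} Over a whole stage, or over any $b$ consecutive steps of a reset phase, either $h$ reaches $1$ or its values sum to at least $\eps b^2/4\ge\log\tau$. In both cases $\Psi$ is applied at least once with probability at least $1-1/\tau$. Any $3b$ consecutive steps contain a whole stage or $b$ consecutive steps of a reset phase.

Run two copies of an open-loop policy from different states, with common randomness. After $3b$ steps their layers agree, except with probability $1/\tau$. During the remaining $\tau-3b\ge\tau/2$ steps a refresh occurs, except with probability $e^{-2}$, and the copies then coincide. As $1/\tau+e^{-2}<1/2$, all policies in $\Pi$ are $\tau$-mixing.

\emph{Indistinguishability.} A stage contains at most one crossing. Say that a window \emph{tries} $z$ if it contains $k$ crossings, made with the actions $z_1,\ldots,z_k$. The probability of a trajectory depends only on the signs $\sigma_{j,a}$ used at its crossings. Unless some window tries $z$, these signs are independent and uniform under both $\PP_z$ and $\PP_0$. The total variation distance between $\PP_z$ and $\PP_0$ is therefore at most the $\PP_0$-probability that $z$ is tried. At most $T$ words are tried in a run, so this distance, averaged over $z$, is at most $2/T$.

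\emph{Values.} Let $\mu>0$ be the mean sign at the end of a reset phase. It depends only on $\eps$ and $\tau$. Let $\varrho=(1-4/\tau)^{kb}$. Let $p_0$ and $p_1$ be the probabilities of no crossings and of $k$ crossings in a window. They do not depend on the actions, and $p_1\ge(1-1/\tau)^k$.

Under $\PP_0$, a crossing or a refresh makes the sign uniform. Every agent thus has mean sign $\mu\varrho p_0$ at the reward step. Under $\PP_z$, each $\pi^{z'}$ with $z'\ne z$ has the same mean sign. For $\pi^z$ it is larger by
\[
\Delta=\mu\varrho p_1\ge\mu e^{-9kb/\tau}\ge\mu T^{-26b/\tau}.
\]
For large $T$, the mean of $J_T(\pi^z)$ therefore exceeds this common baseline by at least $\Delta/(4L)$.

For uniformly random $z$, the expected average reward of any agent exceeds the baseline by at most $2/T$. Its average regret over the family is thus at least $T\Delta/(4L)-2\ge T^{1-27b/\tau}$ for large $T$. This proves the claim about control.

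For learning, the agent outputs $\pi^z$ with probability at most $2/T+1/|\Pi|$. Because of the resets, $TJ_T(\pi)$ is a sum of $\lfloor T/L\rfloor$ independent variables in $[0,1]$, one for each window. By Hoeffding's inequality, all values $J_T(\pi^{z'})$ are within $\Delta/(16L)$ of their means, except with probability
\[
2T^2\exp\big(-T\Delta^2/(128L)\big).
\]
This tends to $0$, since $52b/\tau<1$. With probability tending to $1$, the agent therefore loses at least $\Delta/(8L)\ge T^{-27b/\tau}$. Fixing a suitable realization of the kernels completes the proof.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}\small

Y. Abbasi-Yadkori, P. L. Bartlett, V. Kanade, Y. Seldin, and C. Szepesv\'ari. Online learning in Markov decision processes with adversarially chosen transition probability distributions. \emph{NeurIPS}, 2013.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.

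B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.

N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

W. C. Cheung, D. Simchi-Levi, and R. Zhu. Reinforcement learning for non-stationary Markov decision processes: the blessing of (more) optimism. \emph{ICML}, 2020.

A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. \emph{Analysis and Applications}, 9, 2011.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014. arXiv:1310.2997.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34, 2009.

V. Farias, A. Li, T. Peng, and A. Zheng. Markovian interference in experiments. \emph{NeurIPS}, 2022.

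Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51, 2023.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11, 2010.

T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. \emph{NeurIPS}, 2023.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

R. Krishnamurthy and A. Gopalan. On slowly-varying non-stationary bandits. arXiv:2110.12916, 2021.

J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. \emph{NeurIPS}, 2021.

T. Lattimore, C. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

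M. Ornik and U. Topcu. Learning and planning for time-varying MDPs using maximum likelihood estimation. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1911.12976.

R. Ortner, P. Gajane, and P. Auer. Variational regret bounds for reinforcement learning. \emph{Proceedings of the 35th UAI Conference}, 2020.

G. Radanovic, R. Devidze, D. C. Parkes, and A. Singla. Learning to collaborate in Markov decision processes. \emph{ICML}, 2019.

O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. \emph{ICML}, 2021.

Y. Wang, K. Ji, M. Shi, and S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.

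J. Y. Yu and S. Mannor. Arbitrarily modulated Markov decision processes. \emph{IEEE Conference on Decision and Control}, 2009.

\endgroup
\end{document}
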